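# The generic order of strict efficiency in tame vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the order of strict efficiency produced by a generic linear perturbation of a tame vector optimization problem with values in $\mathbb R^p$. Suppose first that the objective, the feasible set $S\subset\mathbb R^n$ and the ordering cone are definable in an o-minimal structure, for instance semialgebraic. The objective may be discontinuous and the cone may have empty interior. Then, for a generic perturbation, every local weak solution is a strict solution of order $\min\{\dim S+1,\,2\lceil p/2\rceil\}$. Next, we obtain the order $2\lceil p/2\rceil$ for a class of nonsmooth constrained problems on separable Hilbert spaces, with solid cone. These problems are built by continuous, monotone, definable operations from analytic functionals whose Hessians are coercive up to compact operators. Neither order can be lowered, even for unconstrained polynomial problems. For convex problems in either class, order two is sufficient.

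**Keywords** Vector optimization · Strict efficiency · Generic perturbation · O-minimal structure · Non-solid cone

**Mathematics Subject Classification** 90C29 · 90C31 · 49J52 · 14P10

## 1 Introduction

Sufficient optimality conditions usually prove more than optimality. They show that the point is a strict solution of some order $m$, so that the objective deteriorates at least like the $m$-th power of the distance to it (Definition 2.1). For vector problems this notion was studied in finite dimensions in [7,10,11]. Durea [6] gave subdifferential conditions for order one, allowing infinite dimensional spaces, nonsmooth data and non-solid cones. A basic question lies behind this theory: which order $m$ is needed to capture *all* the solutions of a typical problem? For an arbitrary problem no fixed order suffices. The minimum of the quartic $x_1^2+\sum_{i<n}(x_i-x_{i+1}^2)^2$ is not strict of any order below $2^n$.

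In scalar optimization the answer is two. Following work of Spingarn and Rockafellar [18] and of Bolte, Daniilidis and Lewis [1], it was proved by Drusvyatskiy, Ioffe and Lewis [5] that, after a generic linear perturbation, all local minimizers of a lower semicontinuous semialgebraic function are strict of order two. Scalarization does not transfer this result to vector problems, because there is a continuum of scalarizations, each with its own exceptional set.

The closest vectorial results known to us concern smooth maps without constraints. Wan's algebraic criteria [19], as presented by Lovison and Pecci [13], describe the local Pareto optima of a map from $\mathbb R^n$ to $\mathbb R^p$, generic in the Whitney topology, by jets of order $\min\{n,p\}+1$. Generic linear perturbations of smooth strongly convex problems are studied in [8]. These works rely on transversality. For semialgebraic problems which are nondegenerate at infinity, Hölder-type weak sharp minima are obtained in [9].

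In this paper we answer the question for all definable problems on $\mathbb R^n$ with values in $\mathbb R^p$, with no continuity assumption, no constraint qualification and no solidness of the cone. The generic order is
$$\min\{\dim S+1,\ 2\lceil p/2\rceil\},$$
where $S$ is the feasible set (Theorems 4.2 and 4.7). Thus quadratic growth at every solution is generic for two objectives, but it can fail for an open set of perturbations as soon as there are three. For convex definable problems it is generic for any number of objectives.

The bound $2\lceil p/2\rceil$ does not involve the number of variables, and we prove it in infinite dimensions as well (Theorem 4.5). There the cone is solid, and the problem is a monotone definable composition of analytic functionals satisfying a Legendre condition on a separable Hilbert space. The objective space is finite dimensional throughout.

Our approach is to perturb along one linear functional at a time. This reduces the problem, whatever the number of variables, to the contact between a line and an arbitrary definable subset of $\mathbb R^{1+p}$. We bound that contact by means of the focal determinant of a family of lines. For smooth varieties this device is classical; compare Ran's secant lemma [16] and Mather's theorem on generic projections [14]. Here it is applied to the distance function of a singular set. The passage to Hilbert spaces uses a Lyapunov–Schmidt reduction, as in [17], and the extremal examples are built on Morin's normal forms [15].

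Section 2 collects the notation and two lemmas. Section 3 contains the geometric theorem. In Section 4 we treat finite and infinite dimensional decision spaces in turn, and then prove that the orders are sharp.

## 2 Preliminaries

Let $X$ be a real separable Hilbert space, possibly finite dimensional. We write $D(x,r)$ for a closed ball and $d(x,M)$ for the distance to a set $M$. The symbols $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{cl}$ denote the interior, the relative interior and the closure. Let $K\subset\mathbb R^p$ be a closed convex pointed cone, $K\neq\{0\}$. Let $S\subset X$ be nonempty and $f:S\to\mathbb R^p$. For $A$ in the space $L(X,\mathbb R^p)$ of bounded linear operators, consider
$$(P_A)\qquad \min f_A(x):=f(x)-Ax,\quad x\in S.$$
The problem is called *convex* if $\{(x,y)\mid x\in S,\ y\in f(x)+K\}$ is convex.

**Definition 2.1** Let $\bar x\in S$ and $m\ge1$.

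(i) $\bar x$ is a *local weak solution* of $(P_A)$ if $f_A(x)-f_A(\bar x)\notin-\operatorname{ri}K$ for all $x\in S$ near $\bar x$.

(ii) $\bar x$ is a *local strict solution of order $m$* of $(P_A)$ (see [6,10]) if there is $\mu>0$ such that, for all $x\in S$ near $\bar x$,
$$d(f_A(x)-f_A(\bar x),-K)\ge\mu\|x-\bar x\|^m .$$

For a solid cone, (i) is the usual notion of local weak Pareto solution. Every local strict solution is a local Pareto solution, and every local Pareto solution satisfies (i).

We fix an o-minimal structure on the real field and call its sets and maps *definable*. Examples are the semialgebraic sets, the structure $\mathbb R_{\rm an}$ generated by analytic functions restricted to compact boxes, and its extension by the exponential function. We use the following standard facts (see [3,4]).

- Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
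- A definable function on $(0,\delta)$ has constant sign (positive, negative or zero) near $0$, and has a limit in $[-\infty,\infty]$ at $0$.
- For every finite $r$, a definable map on an open set is $C^r$ on a dense open definable subset.
- The dimension of a nonempty definable set is the largest $j$ such that some coordinate projection of it to $\mathbb R^j$ has interior points. We put $\dim\emptyset=-\infty$. Definable maps do not increase dimension. In a definable family, the parameters whose fibre has dimension $j$ form a definable set $P$, and the part of the family over $P$ has dimension $\dim P+j$.
- A definable subset of $\mathbb R^n$ has dimension less than $n$ if and only if it is nowhere dense, if and only if it is Lebesgue null. The boundary of any definable set has these properties.

In particular, a definable set covered by countably many definable sets of dimension at most $j$ has dimension at most $j$. In a finite dimensional space, a property holds for *generic* parameters if it holds outside a nowhere dense definable set.

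The first lemma is standard in o-minimal geometry, and we include its short proof.

**Lemma 2.2** *Let $D\subset\mathbb R^n$ be an open ball and let $g:(0,\infty)\times D\to\mathbb R$ be definable, with $\lim_{t\downarrow0}g(t,w)=0$ for every $w\in D$. Then, for generic $w\in D$, the function $g$ is $C^1$ around $(t,w)$ for all small $t>0$, and $\lim_{t\downarrow0}D_wg(t,w)=0$.*

*Proof* The set of points around which $g$ is not $C^1$ has dimension at most $n$, so its fibre over a generic $w$ is finite. For such $w$, each $\partial g/\partial w_i(t,w)$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. Suppose that this limit is, say, positive on an open set. By definable selection and generic continuity, there are a ball $D'$ and $\varepsilon>0$ such that $g$ is $C^1$ and $\partial g/\partial w_i\ge\varepsilon$ on $(0,\varepsilon)\times D'$. Integrating along a fixed segment of $D'$ in the $i$-th direction and letting $t\downarrow0$, we contradict $g\to0$. □

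Gradients and normal vectors are written as rows. The symbols $o$ and $O$ refer to $t\downarrow0$, the other parameters being fixed.

**Lemma 2.3** *Let $N$ be a $p\times p$ matrix, $q\ge0$ an integer, and $Q\subset\mathbb R^p$ a subspace with $\dim Q\le q$. If the row vectors $\lambda(t)$ satisfy*
$$\lambda(t)(tI+N)=o(t^q),\qquad d(\lambda(t),Q)=o(t^q),$$
*then $\lambda(t)\to0$.*

*Proof* Let $P$ be the matrix of the orthogonal projection onto $Q$ and put $\xi(t)=\lambda(t)P$. Then $t\xi(t)+\xi(t)NP=o(t^q)$. The determinant of the map $\xi\mapsto t\xi+\xi NP$ on $Q$ is a monic polynomial in $t$ of degree $\dim Q$. By Cramer's rule, the inverse of this map has norm $O(t^{-q})$. Hence $\xi(t)\to0$, and so $\lambda(t)\to0$. □

## 3 Contact of lines with a definable set

In this section $\Omega\subset\mathbb R\times\mathbb R^p$ is a nonempty definable set and $e\in\mathbb R^p\setminus\{0\}$. We put $\bar e=(0,e)$ and $v_a=(1,a)$ for $a\in\mathbb R^p$.

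**Definition 3.1** A point $z\in\Omega$ is a *contact point for $a$* if the line $z+\mathbb Rv_a$ does not meet $\Omega+(0,\infty)\bar e$. It is *of order $k$* if there is $\mu>0$ such that $d(z+tv_a,\Omega)\ge\mu|t|^k$ for all $t$ near $0$.

Since $\operatorname{int}\Omega\subset\Omega+(0,\infty)\bar e$, such a line does not meet $\operatorname{int}\Omega$.

If a contact point is not of the integer order $k$, then $d(z+tv_a,\Omega)/|t|^k$ tends to $0$ as $t\downarrow0$ or as $t\uparrow0$. The reflection $(\sigma,y)\mapsto(-\sigma,y)$, $a\mapsto-a$ exchanges these two cases. We therefore study families of contact points of the first kind.

**Lemma 3.2** *Let $k\ge1$ and $j\ge0$ be integers, $D\subset\mathbb R^p\times\mathbb R^j$ an open ball, and $z=(\sigma,y):D\to\Omega$ a definable map. Suppose that, for every $(a,b)\in D$, the point $z(a,b)$ is a contact point for $a$ and*
$$\theta(t,a,b):=d(z(a,b)+tv_a,\Omega)=o(t^k).$$
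*Then the following holds for generic $(a,b)\in D$. The map $z$ is $C^2$ around $(a,b)$, and $\theta>0$ for small $t>0$. Let $\gamma(t)$ be a point of $\operatorname{cl}\Omega$ nearest to $z+tv_a$, and put*
$$\nu(t)=(\nu_0(t),\lambda(t)):=\frac{z+tv_a-\gamma(t)}{\theta},\qquad N:=D_ay-a\,D_a\sigma .$$
*Then, with $\theta_t=\partial\theta/\partial t$,*
$$\theta_t=\nu v_a=o(t^{k-1}),\qquad \liminf_{t\downarrow0}\|\lambda(t)\|>0,\tag{1}$$
$$\nu D_az+t\lambda=\theta_tD_a\sigma+\lambda(tI+N)=o(t^k),\tag{2}$$
$$\nu D_bz=\theta_tD_b\sigma+\lambda D_b(y-\sigma a)=o(t^k).\tag{3}$$

*Proof* For each $(a,b)$, the function $\theta(\cdot,a,b)$ is either positive or zero on some interval $(0,\delta)$. Suppose that the second case occurs on an open set. Then there is a ball on which $z$ is $C^1$ and one $\delta$ works at all points. For fixed $b$, the map $(t,a)\mapsto z(a,b)+tv_a$ then sends an open set into $\operatorname{cl}\Omega\setminus\operatorname{int}\Omega$, which has empty interior. But its Jacobian
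$$\det\begin{pmatrix}1&D_a\sigma\\ a&D_ay+tI\end{pmatrix}=\det(tI+N)$$
vanishes for at most $p$ values of $t$ at each $a$. This contradicts the inverse function theorem. Thus $\theta>0$ for generic $(a,b)$ and small $t>0$.

Apply Lemma 2.2 to $\theta/t^k$. For generic $(a,b)$ and small $t>0$, the function $\theta$ is $C^1$ around $(t,a,b)$, and both $D_a\theta$ and $D_b\theta$ are $o(t^k)$. The limit of $\theta_t/t^{k-1}$ exists, so it is zero by l'Hôpital's rule.

For fixed $t$, the function
$$(t',a',b')\mapsto\|z(a',b')+t'v_{a'}-\gamma(t)\|$$
majorizes $\theta$ and agrees with it at $(t,a,b)$. Both functions are differentiable there, so their derivatives coincide:
$$\theta_t=\nu_0+\lambda a,\qquad D_a\theta=\nu D_az+t\lambda,\qquad D_b\theta=\nu D_bz .$$
Substituting $\nu_0=\theta_t-\lambda a$ gives (2) and (3). The same substitution, together with $\|\nu\|=1$ and $\theta_t\to0$, shows that $\|\lambda\|$ stays away from zero. □

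We now prove the geometric result on which the paper rests.

**Theorem 3.3** *Let $T\subset\Omega$ be nonempty and definable. For generic $a\in\mathbb R^p$ the following assertions hold.*

(i) *For $k=1,\dots,p+1$, the set*
$$\{y-\sigma a\mid(\sigma,y)\text{ is a contact point for }a\text{ which is not of order }k\}$$
*has dimension at most $p-k$. In particular, every contact point for $a$ is of order $p+1$.*

(ii) *Every contact point for $a$ which belongs to $T$ is of order $\dim T+1$.*

(iii) *If $p$ is even, every contact point for $a$ is of order $p$.*

(iv) *If $\Omega$ is convex, every contact point for $a$ is of order $2$.*

*Proof* For each assertion, the set of $a$ at which it fails is definable. We suppose that this set has an interior point and derive a contradiction. By the reflection above, we may assume that the failure comes from the side $t\downarrow0$.

(i) Put $j=p+1-k$. For an open set of $a$, the set in (i) has dimension at least $j$. Hence there are a coordinate projection $\pi:\mathbb R^p\to\mathbb R^j$ and, by definable selection, a map $z$ as in Lemma 3.2 such that $\pi(y-\sigma a)=b$ on $D$. Fix a generic $(a,b)$. The matrix $D_b(y-\sigma a)$ has rank $j$, so its left kernel $Q$ has dimension $k-1$. By (1) and (3), $d(\lambda,Q)=o(t^{k-1})$. By (1) and (2), $\lambda(tI+N)=o(t^{k-1})$. Lemma 2.3 gives $\lambda\to0$, contrary to (1).

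In the remaining parts, definable selection gives a map $z$ as in Lemma 3.2 with $j=0$, where $k$ is the order in question. We write $Dz$ and $D\sigma$ for the derivatives with respect to $a$.

(ii) Here $z$ takes values in $T$ and $k=\dim T+1$. At a generic $a$, the row space $Q$ of $Dz$ has dimension at most $k-1$. Since $\nu Dz\in Q$, dividing (2) by $t$ gives $d(\lambda,Q)=o(t^{k-1})$. We conclude as in (i).

(iii) Here $k=p\ge2$. We show that the contact points fill a hypersurface which the lines must cross.

*Step 1: the map $z$ is an immersion.* At a generic $a$, relations (1) and (2) give
$$\lambda=\big(-\theta_tD\sigma+o(t^p)\big)(tI+N)^{-1},\qquad\theta_t=o(t^{p-1}).\tag{4}$$
If $\|(tI+N)^{-1}\|=O(t^{1-p})$, then $\lambda\to0$, which is impossible. So $N$ is similar to a single nilpotent Jordan block of size $p$, and
$$(tI+N)^{-1}=t^{-p}(-N)^{p-1}+O(t^{1-p}).\tag{5}$$
Put $\eta:=D\sigma\,(-N)^{p-1}$. If $\eta=0$, then (4) and (5) again give $\lambda\to0$. Hence $\eta\ne0$, that is, $D\sigma$ does not vanish on the line $\ker N=\operatorname{range}N^{p-1}$. Now $Dz\,\xi=0$ implies $D\sigma\,\xi=0$ and $N\xi=0$, and therefore $\xi=0$.

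We shrink $D$ so that these properties hold at each of its points and $z$ is a $C^{p+3}$ embedding. Then $H:=z(D)\subset\Omega$ is a hypersurface.

*Step 2: the lines have contact exactly $p+1$ with $H$.* Let $\rho$ be any $C^{p+3}$ local equation of $H$, with $\nabla\rho\ne0$. For $a$ in the corresponding open subset of $D$, put
$$g(t,a)=\rho(z(a)+tv_a),\qquad(\Lambda_0,\Lambda)=\nabla\rho(z(a)+tv_a).$$
The chain rule gives
$$g_t=\Lambda_0+\Lambda a,\qquad\Lambda(tI+N)=D_ag-g_tD\sigma.\tag{6}$$
Let $1\le i\le p+1$, and suppose that the $t$-derivatives of $g$ of order less than $i$ vanish at $t=0$ for all $a$. This is true for $i=1$. Write $g=\kappa(a)t^i+O(t^{i+1})$. Then $D_ag=O(t^i)$, and (5) and (6) yield
$$\Lambda=-i\,\kappa(a)\,t^{i-1-p}\,\eta+O(t^{i-p}).$$
If $i\le p$, the boundedness of $\Lambda$ forces $\kappa\equiv0$. By induction we reach $i=p+1$, where we obtain
$$\Lambda|_{t=0}=-(p+1)\kappa(a)\eta,\qquad\Lambda(tI+N)=O(t^p).\tag{7}$$
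Since $g_t(0,a)=0$ and $\nabla\rho\neq0$, the first relation in (6) shows that $\Lambda|_{t=0}\ne0$. Thus $\kappa(a)\ne0$. As $p+1$ is odd, $g(\cdot,a)$ changes sign at $0$.

*Step 3: the contradiction.* Suppose that $\bar e$ is tangent to $H$ everywhere. Then $H$ is locally a cylinder in the direction $\bar e$, and we can choose $\rho$ constant in that direction. For this choice, $\Lambda e=0$ for all small $t$. By (7) and Lemma 2.3 with $Q=e^\perp$ and $q=p-1$, we get $\Lambda|_{t=0}=0$, which is false.

So $\bar e$ is transversal to $H$ at some point $z(a)$. Choose $\rho$ near that point with $\nabla\rho(z(a))\bar e>0$, and fix a small $\tau_0>0$ with $\rho(z(a)-\tau_0\bar e)<0$. By Step 2, there are $t$ arbitrarily close to $0$ with
$$\rho(z(a)+tv_a)>0>\rho(z(a)+tv_a-\tau_0\bar e).$$
Hence $z(a)+tv_a\in H+\tau\bar e$ for some $\tau\in(0,\tau_0)$. This is impossible, because $z(a)$ is a contact point for $a$.

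(iv) Here $k=2$. Fix a generic $a$. By convexity, $\nu(t)$ is an outer normal to $\operatorname{cl}\Omega$ at $\gamma(t)$. Therefore, for all small $\xi\in\mathbb R^p$,
$$\nu\,(z(a+\xi)-z(a))\le\nu\,(\gamma(t)-z(a))=t\theta_t-\theta .$$
By Taylor's formula, $\nu Dz\,\xi\le t\theta_t-\theta+C\|\xi\|^2$, with $C$ independent of $t$ and $\xi$. Maximizing over $\|\xi\|=\varepsilon t$ and using $t\theta_t-\theta=o(t^2)$, we get $\limsup_{t\downarrow0}\|\nu Dz\|/t\le C\varepsilon$ for every $\varepsilon>0$. So $\nu Dz=o(t)$, and (2) gives $\lambda\to0$, contrary to (1). □

## 4 Vectorial case

We return to $(P_A)$ and fix $e\in\operatorname{ri}K$. Note that $e\ne0$, because $K$ is pointed. Let $U\subset X$, $\ell\in X^*\setminus\{0\}$ and $k\ge1$. We denote by $Z_k(U,\ell,A)$ the set of points $\bar x\in S\cap U$ which satisfy
$$f_A(x)-f_A(\bar x)\notin-\operatorname{ri}K\quad\text{for all }x\in S\cap U,\tag{8}$$
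but for which there is no $\varepsilon>0$ such that
$$d(f_A(x)-f_A(\bar x),-K)\ge\varepsilon|\ell(x-\bar x)|^k\quad\text{for all }x\in S\cap U\text{ with }|\ell(x-\bar x)|<\varepsilon.\tag{9}$$
For $A_0\in L(X,\mathbb R^p)$ put
$$T=\{(\ell(x),f_{A_0}(x))\mid x\in S\cap U\},\qquad\Omega=T+(\{0\}\times K).\tag{10}$$
The set $\Omega$ is convex whenever $U$ and the problem are convex. We write $a\ell$ for the operator $x\mapsto\ell(x)a$.

**Lemma 4.1** *Let $A=A_0+a\ell$ and $\bar x\in Z_k(U,\ell,A)$. Then $z=(\sigma,y):=(\ell(\bar x),f_{A_0}(\bar x))\in T$ is a contact point of $\Omega$ for $a$ which is not of order $k$. Moreover, $y-\sigma a=f_A(\bar x)$.*

*Proof* For $x\in S\cap U$ and $t=\ell(x-\bar x)$ we have
$$(\ell(x),f_{A_0}(x))-(z+tv_a)=(0,f_A(x)-f_A(\bar x)).$$
If the line $z+\mathbb Rv_a$ met $\Omega+(0,\infty)\bar e$, this identity would give $x\in S\cap U$ with
$$f_A(x)-f_A(\bar x)\in-K-(0,\infty)e\subset-\operatorname{ri}K,$$
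contrary to (8). The identity also gives $d(z+tv_a,\Omega)\le d(f_A(x)-f_A(\bar x),-K)$. So (9) would hold for some $\varepsilon>0$ if $z$ were of order $k$. The last assertion is immediate. □

### 4.1 The case of finite dimensional decision space

**Theorem 4.2** *Let $X=\mathbb R^n$, and suppose that $S$, $f$ and $K$ are definable. For generic $A\in L(\mathbb R^n,\mathbb R^p)$ the following assertions hold.*

(i) *Every local weak solution of $(P_A)$ is a local strict solution of order*
$$m=\min\{\dim S+1,\ 2\lceil p/2\rceil\}.$$

(ii) *For $k=1,\dots,p$, the values $f_A(\bar x)$ at the local weak solutions which are not strict of order $k$ form a set of dimension at most $p-k$.*

(iii) *If the problem is convex, every local weak solution of $(P_A)$ is a local strict solution of order $2$.*

*Proof* Let $U$ be a closed ball with rational center and radius which meets $S$, and let $\ell$ be a coordinate functional. Consider the following properties of $A$:

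- $Z_m(U,\ell,A)=\emptyset$;
- $\dim f_A(Z_k(U,\ell,A))\le p-k$ for $k=1,\dots,p$;
- $Z_2(U,\ell,A)=\emptyset$, if the problem is convex.

For every $A_0$, the sets (10) are definable and $\dim T\le\dim S$. The number $2\lceil p/2\rceil$ equals $p+1$ for odd $p$ and $p$ for even $p$. By Theorem 3.3 and Lemma 4.1, the operator $A_0+a\ell$ has the three properties for generic $a$. The operators for which one of them fails form a definable set, and this set is null by Fubini's theorem. There are countably many pairs $(U,\ell)$, so almost every $A$ has the three properties for all pairs.

Fix such an $A$, and let $\bar x$ be a local weak solution. Choose one of the balls $U$ so that $\bar x\in\operatorname{int}U$ and (8) holds. If (9) holds for each of the $n$ coordinate functionals, then $\bar x$ is strict of order $k$. Thus the local weak solutions which are not strict of order $k$ are covered by the countably many sets $Z_k(U,\ell,A)$. This proves (i) and (iii). It also proves (ii), since the set in (ii) is definable.

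Finally, the operators for which one of (i)–(iii) fails form a definable set. We have shown that it is null, so it is nowhere dense. □

For $p=1$ and lower semicontinuous data, assertion (i) is the quadratic growth result of [5]. For $p=2$ it still gives quadratic growth at every solution. For any $p$, assertion (ii) shows that quadratic growth can fail only over a set of values of dimension at most $p-2$.

### 4.2 The case of infinite dimensional decision space

Now $X$ is any separable Hilbert space, and the o-minimal structure is assumed to contain $\mathbb R_{\rm an}$. The cone $K$ is solid and definable, so $e\in\operatorname{int}K$. We consider data of the form
$$S=\{x\in X\mid(Bx,G(x))\in C\},\qquad f(x)=\Psi(Bx,G(x)),\tag{11}$$
under the following assumptions. Inequalities in $\mathbb R^q$ are componentwise.

(H1) $B\in L(X,\mathbb R^l)$, and $G=(G_1,\dots,G_q):X\to\mathbb R^q$ is real analytic. Each Hessian $\nabla^2G_i(x)$ is the sum of a coercive self-adjoint operator and a compact operator.

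(H2) The set $C\subset\mathbb R^l\times\mathbb R^q$ is closed and definable, and $\Psi:C\to\mathbb R^p$ is continuous and definable.

(H3) If $(b,y)\in C$ and $y'\le y$, then $(b,y')\in C$ and
$$\Psi(b,y)-\Psi(b,y')\in K+\min_i(y_i-y_i')\,e .$$

**Example 4.3** With $K=\mathbb R^p_+$ and $e=(1,\dots,1)$, the model covers the objectives
$$f_i(x)=\max_{j\in J_i}G_j(x)+\psi_i(Bx),\qquad i=1,\dots,p,$$
under the constraints $G_j(x)\le0$ for $j\in J_0$ and $Bx\in C_0$. Here the $\psi_i$ are arbitrary continuous semialgebraic functions and $C_0$ is a closed semialgebraic set. No constraint qualification is required.

On $X=L^2(0,1)$, assumption (H1) holds for the control costs
$$G_j(x)=\alpha_j\|x\|^2+\int_0^1\varphi_j((Rx)(s))\,ds,$$
where $\alpha_j>0$, the functions $\varphi_j$ are real analytic, and $R:X\to C[0,1]$ is a compact linear operator.

Call a ball $D(x_0,r)$ *small* if there are $\delta,M>0$ and a closed subspace $W$ of finite codimension such that
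$$\|\nabla^2G_i(x)\|\le M,\qquad\langle\nabla^2G_i(x)w,w\rangle\ge\delta\|w\|^2\tag{12}$$
for all $x\in D(x_0,2r)$, $w\in W$ and $i=1,\dots,q$. Let $\mathcal U$ be the family of small balls with rational radius and center in a fixed countable dense set. By (H1) and the continuity of the Hessians, $\mathcal U$ contains a base of neighborhoods of each point.

**Lemma 4.4** *Assume (H1)–(H3). If $U$ is a small ball, then the set $\Omega$ in (10) is definable for every $\ell$ and every $A_0$.*

*Proof* Put $L=(\ell,A_0,B)$ and $\Sigma=\{(Lx,y)\mid x\in U,\ y\ge G(x)\}$. By (H3),
$$\Omega=\{(s,\Psi(b,y)-\alpha)\mid(s,\alpha,b,y)\in\Sigma,\ (b,y)\in C\}+(\{0\}\times K).$$
So it suffices to prove that $\Sigma$ is definable. After a translation, $U=D(0,r)$. We may take $W\subset\ker L$ and $\delta\le2$ in (12). Write $x=u+w$ with $u\in W^\perp$ and $w\in W$. Put $G_0(x)=\|x\|^2$, let $\Delta$ be the unit simplex of $\mathbb R^{q+1}$, and let $P_W$ be the orthogonal projection onto $W$. Define
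$$F(u,w,\lambda)=P_W\sum_{i=0}^q\lambda_i\nabla G_i(u+w),\qquad\mathcal M=\{(u+w,\lambda)\in U\times\Delta\mid F(u,w,\lambda)=0\}.$$
We claim that
$$\Sigma=\{(Lx,y)\mid(x,\lambda)\in\mathcal M\text{ for some }\lambda,\ y\ge G(x)\}.\tag{13}$$
One inclusion is clear. For the other, let $x=u+w\in U$ and $y\ge G(x)$, and put $y_0=r^2$. The function $w'\mapsto\max_{0\le i\le q}(G_i(u+w')-y_i)$ is convex and continuous on $\{w'\in W\mid\|u+w'\|\le2r\}$. It attains its minimum at some $w^*$, and this minimum is nonpositive. Hence $u+w^*\in U$ and $G(u+w^*)\le y$. In particular, $w^*$ is an interior minimizer, so $F(u,w^*,\lambda)=0$ for some $\lambda\in\Delta$. Since $L(u+w^*)=Lx$, the claim follows.

Next, let $(u+w,\lambda)$ and $(u'+w',\lambda')$ belong to $\mathcal M$. Then $\|u+w'\|\le2r$, and (12) gives, for some constant $c$,
$$\delta\|w-w'\|\le\|F(u,w',\lambda)\|=\|F(u,w',\lambda)-F(u',w',\lambda')\|\le c\,(\|u-u'\|+\|\lambda-\lambda'\|).$$
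As $\mathcal M$ is closed and $W^\perp$ is finite dimensional, $\mathcal M$ is compact.

At each point of $\mathcal M$, the operator $D_wF$ is coercive and hence invertible. By the analytic implicit function theorem, this point has a neighborhood in $\mathcal M$ of the form
$$\{(u+\omega(u,\lambda),\lambda)\mid(u,\lambda)\in Q,\ \lambda\in\Delta,\ \|u+\omega(u,\lambda)\|^2\le r^2\},$$
where $Q$ is a compact box and $\omega$ is analytic around $Q$. The functions $\|u+\omega\|^2$ and $G(u+\omega)$ are analytic around $Q$. So the image of this neighborhood under $(x,\lambda)\mapsto(Lx,G(x))$ is definable in $\mathbb R_{\rm an}$. Finitely many such neighborhoods cover $\mathcal M$, and (13) shows that $\Sigma$ is definable. □

Recall that a universally measurable subset of a separable Banach space is *Haar null* if all its translates are null for some Borel probability measure. Countable unions of Haar null sets are Haar null [2].

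**Theorem 4.5** *Let $X$ be a separable Hilbert space and let $K$ be solid and definable. Suppose that $S$ and $f$ are given by (11) and satisfy (H1)–(H3). Then there is a meager and Haar null set $\mathcal N\subset L(X,\mathbb R^p)$ such that, for $A\notin\mathcal N$, every local weak solution of $(P_A)$ is a local strict solution of order $2\lceil p/2\rceil$. If the problem is convex, the same holds with order $2$.*

*Proof* Let $m\ge2$ be the order in question, and let $\mathcal L\subset X^*\setminus\{0\}$ be countable and dense.

*Step 1: the exceptional set.* For $U\in\mathcal U$ and $\ell\in\mathcal L$, put
$$\mathcal N(U,\ell)=\{A\mid Z_m(U,\ell,A)\ne\emptyset\}.$$
The set $S$ is closed, $f$ is continuous and $\operatorname{ri}K$ is open. So (8) defines a closed set of pairs $(\bar x,A)$, and so does (9) for each $\varepsilon=1/j$, $j\in\mathbb N$. Hence $\mathcal N(U,\ell)$ is the projection of a Borel set. It therefore has the Baire property and is universally measurable [12, Theorems 21.6 and 21.10].

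By Lemmas 4.1 and 4.4 and Theorem 3.3, this set meets each affine space $\{A_0+a\ell\mid a\in\mathbb R^p\}$ in a nowhere dense Lebesgue null set. It is thus meager, by the Kuratowski–Ulam theorem [12, Theorem 8.41]. It is also Haar null, as the uniform measure on $\{a\ell\mid a\in[0,1]^p\}$ shows. Let $\mathcal N$ be the union of the countably many sets $\mathcal N(U,\ell)$.

*Step 2: from functionals to the norm.* Let $A\notin\mathcal N$, and let $\bar x$ be a local weak solution. Choose $U\in\mathcal U$ such that $\bar x\in\operatorname{int}U$ and (8) holds. Then (9) holds with $k=m$ for every $\ell\in\mathcal L$, with $\varepsilon$ depending on $\ell$.

Take $W$ in (12) inside $\ker A\cap\ker B\cap\ker DG(\bar x)$. For $x\in S$ near $\bar x$, write $x-\bar x=u+w$ with $u\in W^\perp$ and $w\in W$. We distinguish two cases.

Suppose first that $\|u\|\le\frac{\delta}{4M}\|w\|$. Put $x'=\bar x+u\in U$ and $\tau=\frac\delta4\|w\|^2$. Since $\langle\nabla G_i(\bar x),w\rangle=0$, relation (12) gives
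$$G_i(x)-G_i(x')\ge\tfrac\delta2\|w\|^2-M\|u\|\|w\|\ge\tau,\qquad i=1,\dots,q.$$
Also $Ax'=Ax$ and $Bx'=Bx$. By (H3), $x'\in S$ and $f_A(x)-f_A(x')\in K+\tau e$. Choose $r_0>0$ with $D(e,r_0)\subset K$. If $d(f_A(x)-f_A(\bar x),-K)<r_0\tau$, then $f_A(x')-f_A(\bar x)\in-\operatorname{int}K$, contrary to (8). Hence
$$d(f_A(x)-f_A(\bar x),-K)\ge r_0\tau\ge c\|x-\bar x\|^2,$$
with $c>0$ independent of $x$.

In the opposite case, $\|x-\bar x\|\le c_1\|u\|$ with $c_1=1+4M/\delta$. Identify $X^*$ with $X$. Choose $\ell_1,\dots,\ell_J\in\mathcal L$, independently of $x$, such that every unit vector of the finite dimensional space $W^\perp$ lies within $1/(2c_1)$ of one of them. Then
$$\max_{j}|\ell_j(x-\bar x)|\ge\|u\|-\frac{\|x-\bar x\|}{2c_1}\ge\frac{\|x-\bar x\|}{2c_1}.$$
Relation (9) for these finitely many functionals gives $d(f_A(x)-f_A(\bar x),-K)\ge c'\|x-\bar x\|^m$ for $x$ near $\bar x$, with $c'>0$ independent of $x$. Since $m\ge2$, the two cases together complete the proof. □

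**Corollary 4.6** *Under the assumptions of Theorem 4.2 or Theorem 4.5, let $A$ lie outside the exceptional set and let $m$ be the order given there. Then the local weak solutions, the local Pareto solutions and the local strict solutions of order $m$ of $(P_A)$ coincide. Each such solution $\bar x$ remains strict of order $m$ when one adds to the objective any map $h$ with $h(x)-h(\bar x)=o(\|x-\bar x\|^m)$ as $x\to\bar x$.*

*Proof* The first assertion follows from the theorems and the remark after Definition 2.1. The second holds because $d(\cdot,-K)$ is Lipschitz. □

### 4.3 Sharpness of the order

The next result shows that the orders in Theorem 4.2(i) and Theorem 4.5 cannot be lowered, for any number of variables and objectives.

**Theorem 4.7** *Let $X$ have dimension $n\in\{1,2,\dots,\infty\}$, let $S=X$ and $K=\mathbb R^p_+$, and put $m=\min\{n+1,2\lceil p/2\rceil\}$. There is a continuous polynomial map $f:X\to\mathbb R^p$ such that, for every $A$ of sufficiently small norm, $(P_A)$ has a local weak solution which is not strict of any order less than $m$. The map $G=f$ satisfies (H1), so Theorem 4.5 applies to this problem.*

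*Proof* Put $k=m-1$. Then $1\le k\le\min\{n,p\}$, and $k<p$ if $k$ is even. Write $x=(u,s,w)\in\mathbb R^{k-1}\times\mathbb R\times W$ and set $u_k:=0$. Define
$$f_i(x)=s^{k+1}+\sum_{j=1}^{k-1}u_js^j+\|w\|^2+u_i-\frac1k\sum_{j=1}^{k-1}u_j\qquad(1\le i\le k),$$
$$f_i(x)=\|w\|^2-s\qquad(k<i\le p).$$
Each Hessian differs from $2I$ by an operator of finite rank, so (H1) holds.

Let $A$ be small, and denote by $f_{A,i}$ the components of $f_A$. For $i<k$, the functions $v_i:=f_{A,i}-f_{A,k}$ are linear and close to $u_i$. So $(v,s,w)$ are linear coordinates on $X$. Completing the square in $w$, we get
$$f_{A,k}=\|w-\omega_A(v,s)\|^2+\Gamma_A(v,s),$$
where $\omega_A$ and $\Gamma_A$ are polynomials depending smoothly on $A$, with
$$\omega_0=0,\qquad\Gamma_0(v,s)=s^{k+1}+\sum_{j<k}v_js^j-\frac1k\sum_{j<k}v_j .$$
Consider the $k$ equations $\partial_s^j\Gamma_A(v,s)=0$, $j=1,\dots,k$. For $A=0$ the origin solves them, and their linear parts are $j!\,v_j$ for $j<k$ and $(k+1)!\,s$ for $j=k$. By the implicit function theorem, they have a solution $(\bar v,\bar s)$ which tends to $0$ with $A$. For $s$ near $\bar s$, Taylor's formula gives
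$$\Gamma_A(\bar v,s)-\Gamma_A(\bar v,\bar s)=\beta(s)(s-\bar s)^m,\qquad\tfrac12\le\beta(s)\le2 .$$

Let $\bar x$ have the coordinates $(\bar v,\bar s,\omega_A(\bar v,\bar s))$, and put
$$\Phi(x):=\max_{i\le k}\big(f_{A,i}(x)-f_{A,i}(\bar x)\big)=f_{A,k}(x)-f_{A,k}(\bar x)+\max\{0,v_1-\bar v_1,\dots,v_{k-1}-\bar v_{k-1}\}.$$
There is $c>0$ such that $\max\{0,\zeta_1,\dots,\zeta_{k-1}\}-\frac1k\sum_j\zeta_j\ge2c\|\zeta\|$ for all $\zeta\in\mathbb R^{k-1}$. For small $A$ and $x$, the derivative $D_vf_{A,k}$ is within $c$ of $-\frac1k(1,\dots,1)$. Hence, for $x$ near $\bar x$,
$$\Phi(x)\ge c\|v-\bar v\|+\|w-\omega_A(\bar v,s)\|^2+\beta(s)(s-\bar s)^m.\tag{14}$$

Suppose that $\Phi(x)<0$. Then $m$ is odd, so $k<p$, and $s<\bar s$. Moreover, (14) gives $\|x-\bar x\|\le c_2|s-\bar s|$, with $c_2$ independent of the small operator $A$. The gradient of $f_{A,p}$ is arbitrarily close to that of $-s$ when $A$ and $x$ are small. It follows that $f_{A,p}(x)>f_{A,p}(\bar x)$. Thus $\bar x$ is a local weak solution.

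Finally, consider the curve $v=\bar v$, $w=\omega_A(\bar v,s)$, with $s>\bar s$ close to $\bar s$. Along it, the first $k$ objectives exceed their values at $\bar x$ by $\beta(s)(s-\bar s)^m$, while the other objectives decrease. Therefore
$$d(f_A(x)-f_A(\bar x),-K)\le2\sqrt k\,(s-\bar s)^m\le2\sqrt k\,\|x-\bar x\|^m,$$
and $\bar x$ is not strict of any order less than $m$. □
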